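# The Weakest Conditions for Coherent Constraint-based Learning of Causal DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several conditions weaker than faithfulness suffice for constraint-based causal learning, and so far they have been compared a few at a time. We classify the weakest conditions within a class of algorithms defined by axioms. We consider algorithms that take a conditional independence oracle on any number of variables and always return one or more equivalence classes of Markovian directed acyclic graphs (DAGs). Such an algorithm is *coherent* if it is correct under faithfulness, ignores the names of the variables, respects ancestral margins, and never reverses its choice between two DAGs that both fit. We prove that the output of a coherent algorithm always contains the Markovian minimisers of one fixed penalty $\sum_v\varphi(|\mathrm{pa}(v)|)$, where $\varphi$ is strictly increasing with values in an ordered abelian group. One further axiom forces equality. Hence the weakest correctness conditions of coherent algorithms all say that the true DAG uniquely minimises such a penalty, up to Markov equivalence. There are uncountably many of them, and the sparsest Markov representation condition is not among them. We determine exactly when some coherent algorithm is correct, and give axioms that lead to the parameter count and to the edge count.

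**Keywords:** Causal Discovery; Graphical Models; Faithfulness; Decomposable Scores

## 1 Introduction

Causal discovery seeks to recover a causal graph from the distribution that it generates. Constraint-based approaches use only the conditional independencies of this distribution (Spirtes et al., 2000). Score-based approaches balance fit against a penalty, which is usually a sum of one term for each node and its parents (Chickering, 2002). Both need an assumption linking the distribution to the true graph. The usual one is faithfulness, which can be restrictive (Uhler et al., 2013).

Weaker assumptions include restricted faithfulness (Ramsey et al., 2006) and the sparsest Markov representation (SMR) condition (Raskutti and Uhler, 2018; Forster et al., 2018). Zhang (2013) and Lam (2023) compare many such assumptions. Lam shows in particular that minimising the number of edges and minimising the number of multinomial parameters are logically independent.

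Teh, Sadeghi and Soo (2024) introduced a framework in which every constraint-based algorithm has a correctness condition, and these conditions are ordered by implication. They proved that SMR is the weakest of the conditions arising from four notions of minimality. They also observed that arbitrary algorithms can be optimal for degenerate reasons. This leaves a basic question: what are the weakest conditions among all sensible algorithms, including those that nobody has proposed?

We answer this question for algorithms that always return Markovian DAGs, taking "sensible" to mean four axioms which we call coherence. The axioms do not mention scores, edges or parameters. Our main theorem states that every coherent algorithm is dominated by one that minimises a decomposable, score-equivalent penalty. When the variables are treated symmetrically, the penalty depends only on the in-degrees. In this symmetric case we obtain the following consequences:

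1. We classify the weakest correctness conditions of coherent algorithms, and characterise the distributions and DAGs on which some coherent algorithm is correct.
2. We show that two exact conditions for the PC algorithm, together with the Markov property, are covered by two refinements of the edge count.
3. We show that invariance under conditioning on a common cause leaves only a one-parameter family of parameter counts, up to tie-breaking.
4. For general or positive discrete distributions, we show that SMR is the weakest condition among coherent algorithms that return every minimally Markovian DAG.

The closest earlier result in spirit is due to Byrne and Dawid (2015). They show that probability laws on graphs that factorise over ancestral sets form exponential families. Studený (2005) describes the criteria that are assumed to be decomposable and score equivalent. Both start from a numerical function on all graphs. We start only from the choices of an algorithm, and these compare two DAGs only when one distribution is Markovian to both. Our no-reversal axiom is the weak axiom of revealed preference (Samuelson, 1938; Arrow, 1959). The idea of deriving a scoring rule from symmetry and consistency comes from social choice (Young, 1975).

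Section 2 gives the background. Section 3 states the main theorem and the classification, and Sections 4 and 5 give the applications. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graphical Models

Graphs are DAGs on finite non-empty node sets, unless stated otherwise. For disjoint sets $A,B,C$ with $A$ and $B$ non-empty, the *statement* $(A,B,C)$ belongs to $J(G)$ if $C$ d-separates $A$ from $B$ in $G$. It belongs to $J(P)$ if $A\perp\!\!\!\perp B\mid C$ under the distribution $P$. A statement is *elementary* if $A$ and $B$ are single nodes.

A distribution $P$ is *Markovian* to $G$ if $J(G)\subseteq J(P)$, and *faithful* to $G$ if $J(G)=J(P)$. We write $M(P)$ for the set of DAGs to which $P$ is Markovian, and $[G]$ for the Markov equivalence class of $G$. The margin of $P$ on $U$ is $P_U$, and the subgraph of $G$ induced by $U$ is $G[U]$. A set is *ancestral* if it contains the parents of its members.

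**Definition 1 (Extension).** An *extension* $F$ of a node set $V$ is a finite list of new nodes, each with a parent set taken from $V$ and the earlier new nodes. For a DAG $G$ on $V$, the DAG obtained by adding these nodes is denoted by $G+F$.

The DAGs in which $V$ is ancestral are exactly those of the form $G+F$.

### 2.2 Setting for Causal Learning

We fix a *domain* $\mathcal P$, which is one of the following: all distributions, the strictly positive distributions on finite state spaces, or the non-singular Gaussian distributions. All distributions below are taken from $\mathcal P$.

We allow an algorithm to use side information on the variables. Each node has a *type* from a countable set, and infinitely many nodes of each type are available. Types place no restriction on the distribution. A *relabelling* is a bijection between node sets that preserves types, and a *copy* is an image under a relabelling. The main case is that of a single type.

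**Definition 2 (Algorithm and support).** An *algorithm* $\boldsymbol G$ assigns to each $P\in\mathcal P$, on any finite node set, a non-empty set of outputs $\boldsymbol G(P)\subseteq M(P)$ that is closed under Markov equivalence. It is *correct* on $(P,G_0)$ if $\boldsymbol G(P)=[G_0]$. Its *support* $\operatorname{supp}(\boldsymbol G)$ is the set of pairs on which it is correct.

As in Teh et al. (2024), the support is the exact correctness condition, and a larger support is a weaker condition.

### 2.3 Notions of Minimality

Let $G\in M(P)$. Then $G$ is *Pearl-minimal* if no $H\in M(P)$ satisfies $J(G)\subsetneq J(H)$ (Pearl, 2009). It is *sparsest* if no member of $M(P)$ has fewer edges. The sparsest permutation (SP) algorithm returns all sparsest DAGs, and its support is the SMR condition.

The skeleton $\operatorname{sk}(P)$ joins two nodes when no conditioning set makes them independent. We say that $P$ is *minimally Markovian* to $G\in M(P)$ if $\operatorname{sk}(P)$ is the skeleton of $G$.

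## 3 Theory and Classification

**Definition 3 (Coherence).** An algorithm is *coherent* if it satisfies the following.

- **(A1) Correctness under faithfulness.** If $P$ is faithful to $G$, then $\boldsymbol G(P)=[G]$.
- **(A2) Symmetry.** Relabelling $P$ relabels $\boldsymbol G(P)$ accordingly.
- **(A3) Heredity.** If $G$ is a DAG on $V$ and $G+F\in\boldsymbol G(P)$, then $G\in\boldsymbol G(P_V)$.
- **(A4) No reversals.** Let $G,H\in M(P)\cap M(Q)$. If $G\in\boldsymbol G(P)$ and $H\in\boldsymbol G(Q)$, then $H\in\boldsymbol G(P)$.

Heredity concerns variables that, according to the output itself, have no effect on $V$. Removing them should not invalidate the conclusion about $V$. This is a form of the self-compatibility of Faller et al. (2024), restricted to ancestral margins.

Axiom (A4) says that if $H$ is once rejected in favour of $G$, although both fit, then $H$ is never returned when $G$ fits. It holds for any algorithm that minimises a fixed numerical measure of complexity over $M(P)$, whatever the form of that measure.

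We will also consider a converse of heredity.

- **(A5) Substitution.** If $G$ is a DAG on $V$, $G+F\in\boldsymbol G(P)$ and $H\in\boldsymbol G(P_V)$, then $H+F\in\boldsymbol G(P)$.

The *family type* of a node $v$ with parent set $A$ consists of the type of $v$ and the multiset of types in $A$.

**Definition 4 (Penalty).** A *penalty* is a function $\varphi(v,A)$ of the family type, with values in a totally ordered abelian group, such that
$$\Phi(G)=\sum_v\varphi(v,\mathrm{pa}_G(v))$$
is constant on Markov equivalence classes and strictly increases when an edge is added. The algorithm $\boldsymbol G_\varphi$ returns the minimisers of $\Phi$ in $M(P)$.

With a single type, a penalty is simply a strictly increasing function of $|A|$. Indeed, equivalent DAGs are connected by reversals of covered edges (Chickering, 1995), and such a reversal exchanges two in-degrees. If the types are integers $r_v\ge2$, then the multinomial parameter count $\varphi(v,A)=(r_v-1)\prod_{u\in A}r_u$ is a penalty.

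**Theorem 1 (Representation).** *For each of the three domains and any countable set of types, the following hold.*

1. *If $\boldsymbol G$ is coherent, then there is a penalty $\varphi$ such that $\boldsymbol G_\varphi(P)\subseteq\boldsymbol G(P)$ for all $P$. In particular, $\operatorname{supp}(\boldsymbol G)\subseteq\operatorname{supp}(\boldsymbol G_\varphi)$.*
2. *An algorithm equals $\boldsymbol G_\varphi$ for some penalty $\varphi$ if and only if it is coherent and satisfies (A5).*

The proof begins with a distribution that forces a choice between two arbitrary DAGs placed on disjoint node sets. These choices define a ranking of all DAGs. Symmetry and heredity then allow us to relabel an ancestral part of a suitably extended DAG without changing its rank. Repeated relabelling can change everything about a DAG except the number of nodes of each family type. Finally, these counts are shown to combine additively.

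**Remark 1.** Ordered groups allow for tie-breaking, as in $\mathbb R^2$ with the lexicographic order. On a fixed node set there are finitely many comparisons. By Motzkin's transposition theorem, real values suffice to reproduce them. ◇

**Remark 2.** The framework of Teh et al. (2024) does not specify how to compute the output associated with a condition. Theorem 1 does. Let $f(U)$ be the least penalty in $M(P_U)$, with $f(\emptyset)=0$. Then
$$f(U)=\min\{f(U\setminus\{v\})+\varphi(v,A):\ v\in U,\ A\subseteq U\setminus\{v\},\ v\perp\!\!\!\perp U\setminus(A\cup\{v\})\mid A\}.$$
Thus every coherent algorithm is dominated by the standard exponential-time dynamic programme of score-based learning (Silander and Myllymäki, 2006). ◇

**Example 1 (Neither heredity nor no reversals can be dropped).** Take a single type and two DAGs on five nodes:
$$D:\ a\to b,\quad c\to z\leftarrow d;\qquad\qquad D':\ a\to b,\quad a\to z\leftarrow b,\quad c,d\text{ isolated}.$$
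Place them on disjoint sets. By Lemma 1 in the appendix, some distribution $Q$ on the ten nodes has $J(Q)=J(D)\cup J(D')$. It has exactly two Pearl-minimal classes, with separations $J(D)$ and $J(D')$. They have the same in-degrees, so every coherent algorithm returns both.

Consider maximising the number of elementary separations, in the spirit of Zhalama et al. (2017). This algorithm satisfies (A1), (A2) and (A4). It returns only the second class, which has 56 elementary separations against 52.

Next let $m(U)=1$ if $U$ is a pair of independent variables, and $m(U)=0$ otherwise. Among the sparsest DAGs, minimise $\sum_v[m(\mathrm{pa}(v)\cup\{v\})-m(\mathrm{pa}(v))]$. This sum is unchanged by covered reversals, and each term depends only on the margin of one family. The algorithm therefore satisfies (A1), (A2), (A3) and (A5). It returns only the first class. ◇

### 3.1 Comparing Correctness Conditions

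From here to the end of Section 5, there is a single type. Let $N_k(G)$ be the number of nodes of $G$ with at least $k$ parents, and let $N(G)=(N_1(G),N_2(G),\dots)$. Up to a constant depending on the number of nodes,
$$\Phi(G)=\sum_{k\ge1}N_k(G)\,\delta_k,\qquad\text{where }\delta_k=\varphi(k)-\varphi(k-1)>0.\tag{1}$$
Call $\varphi$ *separating* if, for DAGs on a common node set, $\Phi(G)=\Phi(H)$ implies $N(G)=N(H)$.

**Corollary 1 (The weakest conditions).** *The maximal supports of coherent algorithms are exactly the sets $\operatorname{supp}(\boldsymbol G_\varphi)$ with $\varphi$ separating. The support of every coherent algorithm is contained in one of them. There are uncountably many of them, and SMR is not one of them.*

We can also describe the union and the intersection of these conditions. Inequalities between vectors are coordinatewise.

**Corollary 2 (The limits of coherent learning).** *Let $G_0\in M(P)$.*

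1. *Some coherent algorithm is correct on $(P,G_0)$ if and only if no convex combination of the vectors $N(H)$, for $H\in M(P)\setminus[G_0]$, is at most $N(G_0)$.*
2. *Every coherent algorithm with maximal support is correct on $(P,G_0)$ if and only if $N(G_0)\le N(H)$ and $N(G_0)\ne N(H)$ for all $H\in M(P)\setminus[G_0]$.*

For instance, no coherent algorithm is correct if a non-equivalent Markovian DAG has the same in-degrees as the true DAG. Example 1 shows that this can happen even when no symmetry exchanges the two.

## 4 Applications to the PC Algorithm

A *v-configuration* $i\sim k\sim j$ has $k$ adjacent to two non-adjacent nodes $i$ and $j$. It is a *collider* if $i\to k\leftarrow j$. Teh et al. (2024) give the following exact conditions for two orientation rules of the PC algorithm. Both require $\operatorname{sk}(P)$ to be the skeleton of $G_0$. In addition, for each v-configuration of $G_0$:

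- $\mathcal V_1$ requires that it is a collider if and only if no $C$ with $i\perp\!\!\!\perp j\mid C$ contains $k$;
- $\mathcal V_2$ requires that it is a non-collider if and only if every such $C$ contains $k$.

They show that $\mathcal V_1$, $\mathcal V_2$ and SMR are mutually incomparable. The classification accounts for this: the two rules break ties in the edge count in opposite directions. Let $\varphi_\pm(d)=\big(d,\pm\binom d2\big)$, ordered lexicographically.

**Proposition 1 (PC conditions as tie-breaking).** *Let $G_0\in M(P)$. If SMR or $\mathcal V_1$ holds, then $\boldsymbol G_{\varphi_+}$ is correct on $(P,G_0)$. If SMR or $\mathcal V_2$ holds, then $\boldsymbol G_{\varphi_-}$ is correct on $(P,G_0)$.*

## 5 Applications to Minimality

### 5.1 Necessity of Counting Parameters

Heredity concerns the removal of effects. The next axiom concerns conditioning on a cause of all the other variables.

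- **(A6) Common causes.** Let $G\in\boldsymbol G(P)$, and let $z$ be a parent of every other node of $G$. If $Q$ is a distribution on the other nodes with $J(Q)=\{(A,B,C):(A,B,C\cup\{z\})\in J(P)\}$, then $G-z\in\boldsymbol G(Q)$.

For $0<r<\infty$, define
$$d_r(G)=\sum_{k\ge1}r^{k-1}N_k(G).$$
Then $d_1$ is the number of edges. For an integer $r\ge2$, a model on $n$ variables with $r$ states each has $(r-1)n+(r-1)^2d_r(G)$ free parameters. As limiting cases, $d_0$ and $d_\infty$ compare the vectors $N(G)$ at the first and at the last coordinate where they differ, respectively.

**Theorem 2 (Parameter counts).** *Let $\boldsymbol G$ be coherent and satisfy (A6). Then there is an $r\in[0,\infty]$ such that, for every $P$, the set $\boldsymbol G(P)$ contains a minimiser of $d_r$ over $M(P)$. Hence $\boldsymbol G$ is correct only if the true DAG minimises $d_r$. Conversely, for each $r$, returning all minimisers of $d_r$ is coherent and satisfies (A6).*

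Thus parameter counts arise from axioms that refer only to conditional independence. For variables with equally many states, the choice between edges and parameters studied by Lam (2023) is a choice of $r$.

### 5.2 Optimality of the Sparsest Markov Representation

Call an algorithm *conservative* if it returns every DAG to which the input is minimally Markovian. Such an algorithm does not choose between orientations of $\operatorname{sk}(P)$ that all fit.

**Theorem 3 (SMR is the weakest conservative condition).** *Let the domain be all distributions, or the strictly positive distributions on finite state spaces. Every conservative coherent algorithm returns all sparsest DAGs, so its correctness condition implies SMR. The SP algorithm is the only conservative coherent algorithm that satisfies (A5).*

The next example shows that the restriction to DAGs matters.

**Example 2 (Maximal ancestral graphs).** On $\{-1,1\}^3$, let $P$ have mass function $(1+x_1x_3/4+x_1x_2x_3/4)/8$. Its only independencies are $1\perp\!\!\!\perp2$ and $2\perp\!\!\!\perp3$. Suppose that a coherent algorithm returned maximal ancestral graphs (Richardson and Spirtes, 2002).

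No Markovian graph has both separations, since these would give $2\perp\!\!\!\perp\{1,3\}$. By (A1) and (A4), outputs are Pearl-minimal, so each has one of the two, say $1\perp\!\!\!\perp 2$. Then $1\leftrightarrow3\leftrightarrow2$ is an output, and $\{2,3\}$ is ancestral in it. Heredity returns an edge between two independent variables, contradicting (A1). So, in the two non-Gaussian domains, no coherent algorithm exists for this class of graphs. ◇

## 6 Summary and Discussion

Under the coherence axioms, the search for weak correctness conditions reduces to the choice of a decomposable penalty. With symmetric variables this is an increasing function of the in-degree. Invariance under common causes fixes it up to one parameter and tie-breaking. In the non-Gaussian domains, conservativeness singles out the edge count.

The results concern oracle algorithms that are defined for every number of variables. The proof uses this assumption, since it studies small problems by embedding them in much larger ones. Algorithms that abstain or return non-Markovian graphs are not covered, and notions of minimality given by partial orders need not satisfy (A4). Example 2 shows that a theory for hidden variables needs different axioms, and we leave this open.

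## Appendix

### Proofs

We use the following standard facts.

- **(F1)** Let $J$ be $J(P)$, or $J(X)$ for a DAG $X$. Then $J(G)\subseteq J$ if and only if, along a topological order of $G$, each node is independent in $J$ of its non-parent predecessors given its parents. If $J=J(X)$, then by the intersection property it suffices that each node is separated from each non-parent predecessor by all its other predecessors (Lauritzen et al., 1990; Studený, 2005).
- **(F2)** We have $(A,B,C)\in J(G)$ if and only if $C$ separates $A$ from $B$ in the moral graph of the smallest ancestral set containing $A\cup B\cup C$ (Lauritzen et al., 1990).
- **(F3)** The sets $J(P)$ and $J(G)$ are determined by their elementary statements. Each statement implies an elementary statement on the same nodes (Studený, 2005).
- **(F4)** Every DAG has a faithful distribution in each domain (Meek, 1995; Spirtes et al., 2000).
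- **(F5)** The two non-Gaussian domains are closed under *products*, in which each variable is a pair with independent coordinates drawn from $P$ and $Q$. The independencies of the product are $J(P)\cap J(Q)$ (Geiger and Pearl, 1993).
- **(F6)** If $J(H)\subseteq J(G)$, then $H$ is obtained from $G$ by edge additions and covered reversals (Chickering, 2002).

Let $G$ be a DAG on $V$. By (F1), $G+F\in M(P)$ if and only if $G\in M(P_V)$ and the new nodes satisfy conditions that do not involve $G$. With (F4), this gives
$$J(G)\subseteq J(H)\quad\Longrightarrow\quad J(G+F)\subseteq J(H+F).\tag{2}$$

For a DAG $D$ on $V\subseteq S$, the *completion* $D^S$ adds the nodes of $S\setminus V$ one at a time, each with all earlier nodes as parents. By (F2), $J(D^S)=J(D)$. The class $[D^S]$ therefore does not depend on the order of addition, and we choose this order as convenient.

#### Two constructions

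Suppose that $S$ is partitioned into blocks. A *test DAG* on $S$ has one of two forms. Either its only edge is $u\to v$, with $u$ and $v$ in different blocks, or its only edges are $u\to w\leftarrow v$, with $u,v$ in one block and $w$ in another. Every statement within a single block is a separation of every test DAG.

**Lemma 1 (Joins).** *Let $P_1,\dots,P_m$ be distributions on disjoint subsets $V_1,\dots,V_m$ of $S$. There is a distribution $Q$ on $S$, called a join, with $J(Q)=\bigcup_tJ(P_t)$. The set $M(Q)$ consists of the DAGs equivalent to $D^S$ for some $t$ and some $D\in M(P_t)$.*

*Proof.* Take as blocks the sets $V_t$ and the remaining single nodes. By (F3), it suffices to preserve the statements within each block and to violate every elementary statement $(i,j,C)$ that meets two blocks.

In the non-Gaussian domains, let the blocks be independent with laws $P_t$. Take the product of this distribution with faithful distributions of all test DAGs. If $i$ and $j$ lie in different blocks, then $i\to j$ violates $(i,j,C)$. Otherwise some $k\in C$ lies in another block, and $i\to k\leftarrow j$ violates it.

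In the Gaussian domain, fix the diagonal blocks of the covariance matrix $\Sigma$, and let the other entries $R$ vary near zero. The statement holds exactly when a certain minor vanishes, and this minor is a polynomial in $R$. If $i$ and $j$ lie in different blocks and only $R_{ij}$ is non-zero, then their partial covariance is $R_{ij}$. In the other case, if only $R_{ik}$ and $R_{jk}$ are non-zero, then it is a constant minus $R_{ik}R_{jk}(\Sigma_{CC}^{-1})_{kk}$. So none of these finitely many polynomials is zero, and a generic $R$ works.

The stated completions clearly belong to $M(Q)$. Conversely, take a topological order of $X\in M(Q)$, and let $U$ be its longest initial segment within one block. Every later node has all its predecessors as parents, since otherwise (F1) gives a statement meeting two blocks. Hence $J(X)=J(X[U])$. If $U\subseteq V_t$, take $D=X[U]^{V_t}$. Otherwise $X$ is complete, and any complete $D$ on $V_1$ will do. ∎

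By the *join of DAGs* we mean the join of distributions faithful to them. We write $P^S$ for the join of $P$ alone, so that $J(P^S)=J(P)$.

**Lemma 2 (Switches).** *Let $D_1,D_2$ be DAGs on disjoint subsets $V_1,V_2$ of $S$. Let $F$ be an extension of $S$, and put $X_t=D_t^S+F$. There is a distribution $Q_F$ whose margin on $S$ is a join of $D_1$ and $D_2$, and such that*
$$M(Q_F)=\{X:\ J(X)\subseteq J(X_1)\text{ or }J(X)\subseteq J(X_2)\}.$$

*Proof.* Take as blocks $V_1$, $V_2$ and the remaining single nodes of $S$. Let $Y_0$ be the DAG on $S$ with the edges of $D_1$ and $D_2$. Let $\mathcal Y$ consist of $Y_0$ and all test DAGs. By (2), $J(X_t)\subseteq J(Y+F)$ for all $Y\in\mathcal Y$. We first choose $Q_F$ with
$$J(X_1)\cup J(X_2)\subseteq J(Q_F)\subseteq\bigcap_{Y\in\mathcal Y}J(Y+F).\tag{3}$$

In the non-Gaussian domains, take a product of faithful distributions. In the Gaussian domain, use as parameters the structural coefficients and error variances of the blocks and of $F$, together with the covariances between blocks. The admissible parameters form an open set, on which the covariance matrix is polynomial. Every member of this family is Markovian to $X_1$ and $X_2$. The family contains a faithful distribution of each $Y+F$, so a generic member satisfies (3).

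For a set of nodes $U$, let $U^*$ consist of the nodes of $S$ that lie in $U$ or reach $U$ by a directed path of edges of $F$. Let $(i,j,C)\in J(Q_F)$ and $U=\{i,j\}\cup C$. We claim:

- (a) if $U^*\subseteq V_t$, then $(i,j,C)\in J(X_t)$;
- (b) if $U^*$ is contained in neither $V_1$ nor $V_2$, then $(i,j,C)\in J(X_1)\cap J(X_2)$.

In case (a), the smallest ancestral set containing $U$ induces the same graph in $X_t$ and in $Y_0+F$. The claim follows from (3) and (F2).

In case (b), let $K$ be a complete DAG on $S$ in which $U^*$ comes first. By (2), it suffices to show that $(i,j,C)\in J(K+F)$. Suppose not. Take a shortest path from $i$ to $j$ avoiding $C$ in the moral graph given by (F2). The nodes of $S$ in this graph form the clique $U^*$, so at most one edge of the path lies within $S$. Every other edge comes from the family of a node of $F$. Choose $Y\in\mathcal Y$ as follows.

- If no edge of the path lies within $S$, take $Y=Y_0$.
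- If there is such an edge $uv$, and $u,v$ lie in different blocks, take $u\to v$.
- If $u,v\in V_t$, take $u\to w\leftarrow v$ with $w\in U^*\setminus V_t$.

In each case the path lies in the corresponding moral graph of $Y+F$. This contradicts (3), and proves (b).

Now let $X\in M(Q_F)$. As $U$ runs through the initial segments of a topological order of $X$, the sets $U^*$ increase. They cannot include both a non-empty subset of $V_1$ and a non-empty subset of $V_2$. By (a) and (b), there is therefore one $t$ such that $J(X_t)$ contains every elementary statement of $J(Q_F)$ whose nodes form an initial segment. By (F1), $J(X)\subseteq J(X_t)$. The reverse inclusion for $M(Q_F)$ follows from (3).

Finally, $U^*=U$ when $U\subseteq S$. So (a), (b) and (F3) show that the statements of $Q_F$ within $S$ are exactly $J(D_1)\cup J(D_2)$. ∎

#### The ranking defined by an algorithm

Fix a coherent algorithm $\boldsymbol G$. Applying (A4) to any output for $Q$ gives
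$$G\in\boldsymbol G(P)\ \text{ and }\ J(G)\subseteq J(Q)\subseteq J(P)\quad\Longrightarrow\quad G\in\boldsymbol G(Q).\tag{4}$$
So, on a given node set, $\boldsymbol G(P)$ depends only on $J(P)$. Taking $Q$ faithful and using (A1) shows that every output is Pearl-minimal. In particular, every output for a join of DAGs is equivalent to one of their completions. Every output for $Q_F$ is equivalent to $X_1$ or $X_2$.

For any two DAGs $D$ and $D'$, take copies on disjoint node sets. Write $D\succeq D'$ if, for every $S$ containing both node sets, $D^S$ is an output for their join on $S$. By (A2), the choice of copies does not matter. Write $D\approx D'$ if $D\succeq D'$ and $D'\succeq D$, and $D\succ D'$ if only the first holds. For $D$ and $D'$ on disjoint subsets of $S$, axiom (A4) gives
$$D\succeq D',\quad D'^S\in\boldsymbol G(Q),\quad D^S\in M(Q)\quad\Longrightarrow\quad D^S\in\boldsymbol G(Q).\tag{5}$$

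**Lemma 3 (Ranking).** *The relation $\succeq$ is total and transitive. If $D'$ is a copy of $D$, or is Markov equivalent to $D$, then $D\approx D'$.*

*Proof.* If $D^S$ is not an output for the join on $S$, then by (A3) the same holds for every larger set. If both $D\succeq D'$ and $D'\succeq D$ failed, a large join would have no output. So $\succeq$ is total.

For two copies, the relabelling that exchanges them preserves the independencies of the join. Both completions are then outputs by (A2). The definition of $\succeq$ depends only on equivalence classes, so equivalent DAGs are also tied.

Suppose that $D\succeq D'\succeq D''$, and take the join of all three on $S$. One of the three completions is an output, so $D^S$ is an output by (5). By (4), it is also an output for the join of $D$ and $D''$. This holds for all sufficiently large $S$, and hence for all $S$ by (A3). ∎

Call $H\in M(P)$ *best* if $H\succeq X$ for all $X\in M(P)$. Best DAGs exist by Lemma 3.

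**Lemma 4 (Best DAGs).** *Let $P$ be a distribution on $V$. A DAG $H\in M(P)$ is best if and only if $H^S\in\boldsymbol G(P^S)$ for every $S\supseteq V$. In particular, best DAGs are outputs. Under (A5), all outputs are best.*

*Proof.* Let $H$ be best. Take a copy $H'$ on a set $V'$ disjoint from $S$, and put $T=S\cup V'$. Let $Q$ be the join on $T$ of $P$ and a distribution faithful to $H'$. By Lemma 1, either $H'^T$ is an output, or $X^T$ is an output for some $X\in M(P)$. Since $H'\succeq X$, (5) shows that $H'^T$ is an output in both cases. Since $H\succeq H'$, so is $H^T$. Now (A3) gives $H^S\in\boldsymbol G(P^S)$.

Conversely, assume the condition and let $X\in M(P)$. Take a copy $X'$ disjoint from $V$, and any $S$ containing both node sets. Let $Q$ be the join on $S$ of $P$ and a distribution faithful to $X'$. If $X'^S$ is an output, then so is $X^S$ by (5). Hence some $Y^S$ with $Y\in M(P)$ is an output for $Q$. Applying (A4) to $Q$ and $P^S$ gives $H^S\in\boldsymbol G(Q)$. By (4), $H^S$ is an output for the join of $H$ and $X'$. So $H\succeq X$.

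Finally, assume (A5) and let $H\in\boldsymbol G(P)$. Some $Y^S$ with $Y\in M(P)$ is an output for $P^S$. By substitution, so is $H^S$. ∎

**Lemma 5 (Extensions).** *Let $D$ and $D'$ be DAGs on disjoint node sets. Below, $S$ contains both node sets and $F$ is an extension of $S$.*

1. *If $H$ is obtained from $G$ by adding an edge, then $G\succ H$.*
2. *If $D\succ D'$, then there is an $S$ such that $D^S+F\succ D'^S+F$ for all $F$.*
3. *If $D'$ is a copy of $D$, then $D^S+F\approx D'^S+F$ for all $S$ and $F$.*
4. *Under (A5), if $D\succeq D'$, then $D^S+F\succeq D'^S+F$ for all $S$ and $F$.*

*Proof.* For part 1, take $P$ faithful to $G$. By Lemma 4 and (A1), $G$ is best and $H$ is not.

For part 2, choose $S$ such that $D'^S$ is not an output for the join. By (A3), $D'^S+F$ is not an output for the switch $Q_F$, so it is not best. All outputs are then equivalent to $D^S+F$, which is therefore best.

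For parts 3 and 4, fix $S$. We first show that it suffices to prove
$$D^S+F\in\boldsymbol G(Q_F)\quad\text{for every }F.\tag{6}$$
Put $X=D^S+F$ and $X'=D'^S+F$, and let $W$ contain their node set. Then $X^W=D^S+F_1$ and $X'^W=D'^S+F_1$ for an extension $F_1$. By Lemmas 1 and 2, one of these is an output for $(Q_F)^W$. By (6) for $F_1$ and (A4), $X^W$ is such an output. Lemma 4 shows that $X$ is best in $M(Q_F)$, so $X\succeq X'$. In part 3, the reverse relation follows by exchanging $D$ and $D'$.

In part 4, one of $D^S+F$ and $D'^S+F$ is an output for $Q_F$, and $D^S$ is an output for its margin on $S$. So (A5) gives (6).

In part 3, suppose that (6) fails for some $F$. Then $D'^S+F$ is an output for $Q_F$, and $D^S+F$ is not. Let $\tau$ be the relabelling of $S$ that exchanges $D$ and $D'$ and fixes the other nodes. Let $F'$ be the image of $F$ under $\tau$, on fresh nodes. By (A2), a relabelled version $Q'$ of $Q_F$ has $D^S+F'$ as an output, but not $D'^S+F'$.

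Consider the switch for the combined extension $F+F'$. If $D^S+F+F'$ is an output, then by (A3), $D^S+F$ is an output for a margin that is also Markovian to $D'^S+F$. Together with $Q_F$, this contradicts (A4). Otherwise $D'^S+F+F'$ is an output. Removing the nodes of $F$ then gives the same contradiction with $Q'$. ∎

#### From the ranking to a penalty

The *profile* $p(E)$ of a DAG $E$ is the vector counting its nodes of each family type. A sum of profiles is the profile of a disjoint union.

For a DAG $E$ on $V$, define $\widehat E$ as follows. For every non-empty $U\subseteq V$, add a fresh set $U'$ with the same types as $U$, listed according to a fixed order of the types. Give each node of $U'$ as parents all of $U$ and the earlier nodes of $U'$. This extension depends only on $V$.

**Lemma 6 (Rewiring).** *If $p(E)=p(E')$, then $\widehat E\approx\widehat{E'}$.*

*Proof.* We may assume that both DAGs are on $V$. A *move* chooses a non-empty ancestral set $U$ and replaces $E[U]$ by a copy on the same set $U$. The parent sets of the other nodes are kept. A move preserves acyclicity and the profile.

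A move also preserves the rank of $\widehat E$. Indeed, the set $S=U\cup U'$ is ancestral in $\widehat E$, and $\widehat E=E[U]^S+F$ for an extension $F$ that the move does not change. Let $D'$ be a copy of $E[U]$ on $U'$. By Lemma 5(3), the extended DAGs before and after the move are both tied with $D'^S+F$.

It remains to connect $E$ to $E'$ by moves. Fix a topological order of $E$ and a node $w$ with non-empty predecessor set $U$. Let $A\subseteq U$ have the same multiset of types as $\mathrm{pa}(w)$. Choose a relabelling $\tau$ of $U$ with $\tau(A)=\mathrm{pa}(w)$. First apply $\tau$ on $U$. Then apply $\tau^{-1}$ on $U\cup\{w\}$, fixing $w$. The net effect is to change the parent set of $w$ to $A$, and to leave every other parent set as it was.

Let $v_1',\dots,v_n'$ be a topological order of $E'$. Suppose that the first $j-1$ nodes of $E$ induce, in order, a copy of $E'[\{v_1',\dots,v_{j-1}'\}]$. Since the profiles agree, some later node $w$ of $E$ has the family type of $v_j'$. Change its parents to the nodes corresponding to $\mathrm{pa}_{E'}(v_j')$. Placing $w$ in position $j$ then gives another topological order. By induction we reach a copy of $E'$, and a final move with $U=V$ gives $E'$. ∎

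**Lemma 7 (Additivity).** *There is a penalty $\varphi$ such that, for DAGs $G$ and $H$ on a common node set:*

1. *$G\succ H$ implies $\Phi(G)<\Phi(H)$;*
2. *$\Phi(G)<\Phi(H)$ implies $G+F\succ H+F$ for some extension $F$;*
3. *under (A5), $G\succeq H$ implies $\Phi(G)\le\Phi(H)$.*

*Proof.* By Lemma 6, we can rank profiles by writing $p(E)\succeq p(E')$ when $\widehat E\succeq\widehat{E'}$. The differences $p(H)-p(G)$, for DAGs on a common node set, form an abelian group $L$. Let $\Pi$ be the set of $x\in L$ that can be written as $x=\nu-\mu$ for profiles satisfying
$$\mu+\rho\succeq\nu+\rho\quad\text{for every profile }\rho.\tag{7}$$
Call $x$ *strict* if (7) can be arranged with $\succ$ throughout.

If $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ satisfy (7), then
$$\mu_1+\mu_2+\rho\ \succeq\ \nu_1+\mu_2+\rho\ \succeq\ \nu_1+\nu_2+\rho.$$
So $\Pi$ is closed under addition. The same chain shows that $-x\notin\Pi$ when $x$ is strict, since otherwise a profile would be strictly better than itself.

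Let $G\succ H$ be DAGs on $V$. We show that $p(H)-p(G)$ is strict. Take a disjoint copy $H'$ of $H$ and a set $S$ from Lemma 5(2). Complete $G$ and $H'$ in orders that correspond under the exchange of their node sets. If $O$ is the edgeless DAG on $V$, then
$$p(G^S)=p(G)+p(O^S)-p(O),\qquad p(H'^S)=p(H)+p(O^S)-p(O).\tag{8}$$
Let $F$ add a disjoint copy of $O$, then a disjoint DAG with profile $\rho$, and finally the extension $E\mapsto\widehat E$. Lemma 5(2) gives
$$p(G)+p(O^S)+\rho\ \succ\ p(H)+p(O^S)+\rho,$$
as required. Under (A5), the same argument with Lemma 5(4) shows that $G\succeq H$ implies $p(H)-p(G)\in\Pi$.

Next we show that $\Pi\cup(-\Pi)=L$. Let $x=p(H)-p(G)$. If $p(G)+\rho\approx p(H)+\rho$ for all $\rho$, then $x\in\Pi$. Otherwise there are two DAGs $\widehat E$ and $\widehat{E'}$ on a common node set that are not tied and whose profiles differ by $x$. By the previous paragraph, $x$ or $-x$ is strict.

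It follows that $\Pi$ totally orders the group $\Gamma=L/(\Pi\cap-\Pi)$, and that strict elements have positive classes. On $A\cup\{v\}$, subtract the profile of the edgeless DAG from that of the DAG with edges from $A$ to $v$. Define $\varphi(v,A)$ to be the class of this difference in $\Gamma$. Then $\Phi(H)-\Phi(G)$ is the class of $p(H)-p(G)$, which proves parts 1 and 3.

If $\Phi(G)<\Phi(H)$, then $p(G)-p(H)\notin\Pi$. So $p(G)+\rho\succ p(H)+\rho$ for some $\rho$, which proves part 2.

By part 1 and Lemma 5(1), adding an edge increases $\Phi$. If $G$ and $H$ are Markov equivalent, then so are $G+F$ and $H+F$ by (2). Part 2 and Lemma 3 then give $\Phi(G)=\Phi(H)$. Hence $\varphi$ is a penalty. ∎

#### Proofs of the main results

**Proof of Theorem 1.** Let $\boldsymbol G$ be coherent, and take $\varphi$ from Lemma 7. A minimiser of $\Phi$ in $M(P)$ is best by Lemma 7(1), and is an output by Lemma 4. This proves part 1. Under (A5), every output is best by Lemma 4, and so minimises $\Phi$ by Lemma 7(3). Thus $\boldsymbol G=\boldsymbol G_\varphi$.

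Conversely, let $\varphi$ be a penalty. Then $\boldsymbol G_\varphi$ satisfies (A1) by (F6), and (A2) and (A4) are immediate. Suppose that $G+F\in M(P)$, with $G$ on $V$. Then $H+F\in M(P)$ if and only if $H\in M(P_V)$. Also $\Phi(H+F)-\Phi(G+F)=\Phi(H)-\Phi(G)$. These two facts give (A3) and (A5). ∎

**Proof of Corollary 1.** Let $\varphi,\psi$ be penalties with sums $\Phi,\Psi$. We claim that $\operatorname{supp}(\boldsymbol G_\varphi)\subseteq\operatorname{supp}(\boldsymbol G_\psi)$ if and only if
$$\Phi(G)<\Phi(H)\ \Longrightarrow\ \Psi(G)<\Psi(H)\tag{9}$$
for all DAGs on a common node set. Sufficiency is clear. For necessity, let $\Phi(G)<\Phi(H)$, and let $Q$ be the join of $G$ and a disjoint copy $H'$ of $H$. By Lemma 1 and (8), $\boldsymbol G_\varphi(Q)=[G^S]$ and $H'^S\notin[G^S]$. If also $\boldsymbol G_\psi(Q)=[G^S]$, then $\Psi(G)<\Psi(H)$ by (8).

For any $\varphi$, the lexicographic penalty $\psi(d)=(\varphi(d),e^d)$ satisfies (9). It is separating because $e$ is transcendental. By Theorem 1, every coherent support therefore lies in the support of a separating penalty. If $\varphi$ is itself separating, then (9) forces $\psi$ to make the same comparisons as $\varphi$. So the support of $\boldsymbol G_\varphi$ is maximal.

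The edge count ties the chain and the collider on three nodes, whereas its separating refinement does not. By the claim, SMR is not maximal.

Finally, $d_r$ is separating for transcendental $r>0$. Every finitely supported integer vector has the form $N(H)-N(G)$, since such differences form a group containing all vectors $(1,\dots,1,0,\dots)$. If $r<a/b<r'$ for positive integers $a,b$, then $d_r$ and $d_{r'}$ give opposite signs to $(-a,b,0,\dots)$. Their supports are therefore distinct. ∎

**Proof of Corollary 2.** Put $y_H=N(H)-N(G_0)$ for $H\in M(P)\setminus[G_0]$. By (1), $\boldsymbol G_\varphi$ is correct exactly when $\sum_k(y_H)_k\delta_k>0$ for all such $H$.

Suppose that some convex combination of the $y_H$ is non-positive. Its weights can be taken rational. After clearing denominators, it contradicts these inequalities for every penalty. By Theorem 1, no coherent algorithm is correct.

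If there is no such combination, Ville's theorem of the alternative gives real numbers $\delta_k\ge0$ satisfying all the inequalities. A small perturbation makes every $\delta_k$ positive, and defines a penalty that is correct. This proves part 1.

The condition in part 2 is sufficient by (1) and Corollary 1. If some $y_H=0$, then no penalty is correct. If some $(y_H)_k<0$, take $\delta_k$ large enough that $\Phi(H)<\Phi(G_0)$. A separating refinement of this penalty has maximal support and is not correct. ∎

**Proof of Proposition 1.** The claims under SMR are immediate. Under $\mathcal V_1$ or $\mathcal V_2$, the skeleton of every $H\in M(P)$ contains $\operatorname{sk}(P)$, which is the skeleton of $G_0$. So we need only consider $H$ with this skeleton. For such $H$, the sum $\sum_v\binom{|\mathrm{pa}(v)|}2$ is the number of colliders plus the fixed number of triangles.

A non-collider $i\sim k\sim j$ of $H$ has a separating set containing $k$. Under $\mathcal V_1$, it is therefore a non-collider of $G_0$. So the colliders of $G_0$ form a subset of those of $H$.

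A collider of $H$ has a separating set omitting $k$. Under $\mathcal V_2$, it is therefore a collider of $G_0$, which gives the reverse inclusion.

In either case, equality holds only if $H\in[G_0]$ (Verma and Pearl, 1990). ∎

**Proof of Theorem 2.** Let $z*Y$ be the DAG obtained by adding a new node $z$ as a parent of every node of $Y$. Then
$$J(z*Y)=\{(A,B,C\cup\{z\}):(A,B,C)\in J(Y)\}.$$
Also $N_{k+1}(z*Y)=N_k(Y)$, while $N_1(z*Y)$ is the number of nodes of $Y$. Hence adding $z$ preserves the comparisons made by each $d_r$. With Theorem 1, this proves the converse statement.

Now let $\boldsymbol G$ be coherent and satisfy (A6), and take $\varphi$ from Lemma 7. We show that, for every finitely supported integer vector $c$,
$$\sum_kc_k\delta_k>0\quad\Longrightarrow\quad\sum_kc_k\delta_{k+1}>0.\tag{10}$$
By Lemma 7(2), there are DAGs $D\succ D'$ of equal size with $N(D')-N(D)=c$. Place them on disjoint sets, and choose a join $Q$ on $S$ for which $D'^S$ is not an output.

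There is a distribution $Q'$ on $S\cup\{z\}$ with $J(Q')=\{(A,B,C\cup\{z\}):(A,B,C)\in J(Q)\}$. In the non-Gaussian domains, add an independent variable $z$ to $Q$. Then take the product with a distribution faithful to the DAG whose edges go from $z$ to all of $S$.

In the Gaussian domain, replace each variable $X_v$ by $X_v+\beta_vX_z$, where $X_z$ is an independent standard normal variable. If only $\beta_i$ and $\beta_j$ are non-zero, then the partial covariance of $i,j$ given $C\subseteq S$ changes by $\beta_i\beta_j$. If only $\beta_j$ is non-zero, then that of $z,j$ is $\beta_j$. So generic coefficients work.

Let $X\in M(Q')$. Every separation of $X$ has $z$ in its conditioning set. By (F1), in a topological order of $X$ the nodes up to and including $z$ form a complete graph, and $z$ is a parent of every later node. Thus $X$ is equivalent to $z*Y$ for some $Y\in M(Q)$.

It follows that every output for $Q'$ is equivalent to $z*D^S$ or $z*D'^S$. Axiom (A6) excludes the second. By Lemma 4, $z*D^S\succ z*D'^S$. Lemma 7(1) and (8) now give (10).

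Allow rational multiples in $\Gamma$, and put $r=\sup\{s\in\mathbb Q:s\ge0,\ \delta_2>s\delta_1\}$. By (10), for every $k$ and every positive rational $s$,
$$s<r\ \Longrightarrow\ \delta_{k+1}>s\delta_k,\qquad\qquad s>r\ \Longrightarrow\ \delta_{k+1}<s\delta_k.$$

If $0<r<\infty$, then $s^{k-1}\delta_1\le\delta_k\le t^{k-1}\delta_1$ for all positive rationals $s<r<t$. Taking $s$ and $t$ close to $r$ shows that $\sum_kc_kr^{k-1}>0$ implies $\sum_kc_k\delta_k>0$. If $r=0$, then $\sum_kc_k\delta_k$ has the sign of the first non-zero $c_k$. If $r=\infty$, it has the sign of the last.

In every case, $d_r(G)<d_r(H)$ implies $\Phi(G)<\Phi(H)$. So the members of $\boldsymbol G_\varphi(P)\subseteq\boldsymbol G(P)$ minimise $d_r$. ∎

**Proof of Theorem 3.** Let $\boldsymbol G$ be conservative and coherent. Let $G$ and $H$ have the same skeleton, with at least one edge. For each edge, take a distribution faithful to the DAG with that edge alone, and let $P$ be their product. Then $(A,B,C)\in J(P)$ if and only if no edge joins $A$ to $B$.

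For every $S$, the distribution $P^S$ is therefore minimally Markovian to $G^S$ and to $H^S$. Both are outputs, so Lemma 4 gives $G\approx H$. The same argument applies to $G+F$ and $H+F$. By Lemma 7(2), $\Phi(G)=\Phi(H)$.

Apply this to a star with $k+1$ edges directed into its centre, and to the same star with one edge reversed. We obtain
$$\varphi(k+1)+\varphi(0)=\varphi(k)+\varphi(1).$$
So all the $\delta_k$ are equal, and $\boldsymbol G_\varphi$ is the SP algorithm. By the proof of Theorem 1, $\boldsymbol G$ returns every sparsest DAG, and under (A5) it returns no others.

Conversely, SP is coherent and satisfies (A5) by Theorem 1. It is conservative because the skeleton of every member of $M(P)$ contains $\operatorname{sk}(P)$. ∎

## References

Arrow, K. J. (1959). Rational choice functions and orderings. *Economica*, 26, 121–127.

Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. *Annals of Statistics*, 43, 1647–1681.

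Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proceedings of UAI*, 87–98.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 507–554.

Faller, P. M., Vankadara, L. C., Mastakouri, A. A., Locatello, F. and Janzing, D. (2024). Self-compatibility: Evaluating causal discovery without ground truth. *Proceedings of AISTATS*.

Forster, M., Raskutti, G., Stern, R. and Weinberger, N. (2018). The frugal inference of causal relations. *British Journal for the Philosophy of Science*, 69, 821–848.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21, 2001–2021.

Lam, W.-Y. (2023). Causal razors. arXiv:2302.10331.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20, 491–505.

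Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*, 411–418.

Pearl, J. (2009). *Causality*, 2nd edn. Cambridge University Press.

Ramsey, J., Spirtes, P. and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *Proceedings of UAI*, 401–408.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, e183.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30, 962–1030.

Samuelson, P. A. (1938). A note on the pure theory of consumer's behaviour. *Economica*, 5, 61–71.

Silander, T. and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. *Proceedings of UAI*, 445–452.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edn. MIT Press.

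Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Teh, K. Z., Sadeghi, K. and Soo, T. (2024). A general framework on conditions for constraint-based causal learning. arXiv:2408.07575.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of UAI*.

Young, H. P. (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28, 824–838.

Zhalama, Zhang, J., Eberhardt, F. and Mayer, W. (2017). SAT-based causal discovery under weaker assumptions. *Proceedings of UAI*.

Zhang, J. (2013). A comparison of three Occam's razors for Markovian causal models. *British Journal for the Philosophy of Science*, 64, 423–448.
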